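# Sharp Stability Limits for Symplectic Group Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stable a non-linear $Sp(n)$-equivariant map between tensor spaces can be. Suppose that such a map sends traceless tensors of order $k$ to traceless tensors of order $l$, and has Lipschitz constant $o(R^{1+l/k})$ on the ball of radius $R$. We prove that it is a linear combination of Brauer diagrams applied to $\lceil l/k\rceil$ or $\lceil l/k\rceil+1$ copies of the input. The exponent is sharp: given enough feature channels, any smooth equivariant map can be matched on any compact set of generic inputs by one with Lipschitz constant $O(R^{1+l/k})$. We also treat full tensor powers, bounded domains and all orders of smoothness, and we find the exact exponent between irreducible representations of every non-compact simple Lie group with finite centre.

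## 1 Introduction

A group equivariant neural network alternates linear equivariant layers with non-linear ones. Pearce-Crump (2023) used Brauer diagrams to describe the linear layers between tensor powers of $\mathbb{R}^n$ for the groups $O(n)$, $SO(n)$ and $Sp(n)$, with Hamiltonian mechanics as the motivation for the last of these. The answers for $O(n)$ and $Sp(n)$ differ only in the bilinear form that is attached to an edge.

The non-linear layers in that work are assumed to be fixed and pointwise. This is a severe restriction for continuous groups (Pacini et al., 2024), so it is natural to allow any equivariant activation. For $O(n)$ and $SO(n)$, stable choices are then easy to find. For example, $x\mapsto x/\max(1,|x|)$ is equivariant and $1$-Lipschitz.

For $Sp(n)$, the usual substitute is a gate. On a pair of vectors, it takes the form
$$\sigma(x,y)=\tanh\langle x,y\rangle\cdot(x,y). \tag{1}$$
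Let $n=2$ and $x=(R,0)$, and move $y$ from $(0,0)$ to $(0,1/R)$. The input changes by $1/R$, but the output changes by more than $R\tanh 1$. We ask whether a better activation, or a better architecture, could avoid this behaviour. We show that the only maps on pairs of vectors that improve on its growth rate are linear, and we find the corresponding threshold for all tensor orders.

Our contributions are the following.

1. We prove that, below the growth rate $R^{1+l/k}$, Brauer diagrams describe all equivariant maps between traceless tensors, including the non-linear ones. On full tensor powers, the only further freedom is that the weights may depend on the scalar parts of the input.
2. We prove a quantitative version on bounded domains. It implies that a locally Lipschitz activation on traceless tensors has a second-order Taylor expansion at the origin.
3. We construct maps that attain the threshold and that can match any smooth equivariant target on generic data.
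4. We calculate the threshold for other non-compact simple groups, including the Lorentz group.

All proofs are in the Technical Appendix.

## 2 Preliminaries

Vector spaces are real and finite-dimensional, and each has a fixed Euclidean norm. We write $B_R$ for the closed ball of radius $R$ about the origin, and $\Delta_hf(x):=f(x+h)-f(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the representations and on the parameter $s$ below, unless a subscript shows otherwise.

**Definition 2.1.** For $s>0$, let $N:=\lceil s\rceil$ and
$$[f]_{s,R}:=\sup\left\{\frac{|\Delta_h^Nf(x)|}{|h|^s}\;\middle|\;h\neq0,\ \ x,\,x+Nh\in B_R\right\}\in[0,\infty].$$
In particular, $\operatorname{Lip}_R(f):=[f]_{1,R}$ is the Lipschitz constant of $f$ on $B_R$. For $s<1$, we obtain its Hölder constant.

We use one result from approximation theory (Brudnyi, 1970; Dekel & Leviatan, 2004).

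**Theorem 2.2 (Whitney's inequality).** *Let $f:V\to W$ be continuous, let $B\subset V$ be a closed ball, and let $Q\geq1$. There is a polynomial map $P$ of degree less than $Q$ such that*
$$\sup_B|f-P|\leq C\sup\{|\Delta_u^Qf(x)| : x,\,x+Qu\in B\},$$
*where $C$ depends only on $Q$, $\dim V$ and $\dim W$.*

If $P$ has degree less than $Q$, then equivalence of norms and rescaling show that its homogeneous part $P_d$ of degree $d$ satisfies
$$\|P_d\|:=\sup_{B_1}|P_d|\leq C_Q\,r^{-d}\sup_{B_r}|P|\qquad\text{for all }r>0. \tag{2}$$

## 3 Group Equivariant Neural Networks

A map $f:V\to W$ between representations of a group $G$ is *equivariant* if $f(gx)=gf(x)$ for all $g\in G$ and $x\in V$.

**Definition 3.1.** A *$G$-equivariant neural network* is a composition of affine equivariant maps and continuous equivariant activation functions. The activations need not act pointwise.

**Remark 3.2.** Our lower bounds hold for all continuous equivariant maps. They therefore apply to a single activation and to a whole network, whatever its depth, width or hidden representations.

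## 4 The space $(\mathbb{R}^n)^{\otimes k}$ as a representation of $Sp(n)$

Let $n=2m$. The group $Sp(n)$ consists of the real matrices that preserve a non-degenerate skew form $\langle\cdot,\cdot\rangle$ on $\mathbb{R}^n$. It is connected. We take a symplectic basis $e_1,e_{1'},\dots,e_m,e_{m'}$ to be orthonormal, so that $\|g^{-1}\|=\|g\|\geq1$ for all $g\in Sp(n)$. For $\tau\geq1$, the group contains the *squeeze*
$$a_\tau e_\alpha=\tau e_\alpha,\qquad a_\tau e_{\alpha'}=\tau^{-1}e_{\alpha'}.$$

A *layer space* is a representation that embeds in a finite direct sum of tensor powers of $\mathbb{R}^n$. Tensor products and duals of layer spaces are layer spaces. The following facts are standard (Goodman & Wallach, 2009, Chapter 10).

- Every layer space is a direct sum of irreducibles $U_\lambda$, indexed by partitions $\lambda$ with at most $m$ parts.
- $U_\lambda$ occurs in $(\mathbb{R}^n)^{\otimes|\lambda|}$. The squeeze is diagonalisable on it, with largest eigenvalue $\tau^{|\lambda|}$ and smallest eigenvalue $\tau^{-|\lambda|}$.
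- In $(\mathbb{R}^n)^{\otimes k}$, the constituents with $|\lambda|=k$ make up the space $T_k$ of *traceless* tensors, for which every contraction with the skew form vanishes. This space contains $\operatorname{Sym}^k\mathbb{R}^n$. The other constituents have $|\lambda|\in\{k-2,k-4,\dots\}$.

**Definition 4.1.** The *order* of $U_\lambda$ is $|\lambda|$. For a layer space $V$, let $V_p$ be the sum of its irreducible subspaces of order $p$, and let $V_+:=\bigoplus_{p\geq1}V_p$. We call the invariant subspace $V_0$ the *scalar part* of $V$. We say that $V$ is *pure of order $k$* if $V=V_k$.

For example, $T_k\otimes\mathbb{R}^b$, which has $b$ feature channels, is pure of order $k$.

Suppose that there is a non-zero linear equivariant map from a tensor product of spaces with orders at most $k_1,\dots,k_t$ to a pure space of order $l$. Comparing the eigenvalues of $a_\tau$ gives
$$l\leq k_1+\dots+k_t. \tag{3}$$

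**Definition 4.2.** A *Brauer polynomial* is an equivariant polynomial map between layer spaces.

To explain the name, recall that the matrices $F_\beta$ attached to the $(k,l)$-Brauer diagrams span $\operatorname{Hom}_{Sp(n)}((\mathbb{R}^n)^{\otimes k},(\mathbb{R}^n)^{\otimes l})$ (Brauer, 1937; Pearce-Crump, 2023, Section 6). By polarisation, the homogeneous Brauer polynomials of degree $d$ from $(\mathbb{R}^n)^{\otimes k}\otimes\mathbb{R}^b$ to $(\mathbb{R}^n)^{\otimes l}$ are spanned by the maps
$$(x_1,\dots,x_b)\mapsto F_\beta(x_{i_1}\otimes\dots\otimes x_{i_d}),$$
where $\beta$ is a $(dk,l)$-Brauer diagram. For subrepresentations, one composes with equivariant inclusions and projections.

## 5 The Growth Threshold for $Sp(n)$-Equivariant Layer Functions

In this section, $V$ is a layer space with orders at most $k$, where $k\geq1$, and $W$ is pure of order $l\geq0$. A general output space can be treated one pure part at a time.

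**Theorem 5.1 (Maps below the threshold).** *Let $s>0$, and let $f:V\to W$ be continuous and equivariant. Suppose that*
$$\liminf_{R\to\infty}\frac{[f]_{s,R}}{R^{s+l/k}}=0. \tag{4}$$
*Then, for each $\xi\in V_0$, the map $x\mapsto f(\xi+x)$ is a Brauer polynomial on $V_+$. Its non-zero homogeneous parts have degrees $d$ with*
$$l/k\leq d<2s+l/k.$$

A polynomial of degree $d$ has $[f]_{s,R}=O(R^{d-s})$. Hence, when $V_0=0$, the theorem characterises the equivariant maps that satisfy (4). For $s=1$, the permitted degrees are $\lceil l/k\rceil$ and $\lceil l/k\rceil+1$.

**Theorem 5.2 (Bounded domains).** *Suppose that all orders of $V$ lie between $p\geq1$ and $k$. Let $s>0$ and $\eta:=s+(sp+l)/k$. Let $f:V\to W$ be continuous and equivariant, with $[f]_{s,R}<\infty$. For every $0<r\leq R$, there is a Brauer polynomial $P$ of degree at most $\eta$ such that*
$$\sup_{B_r}|f-P|\leq C\,R^s[f]_{s,R}\,(r/R)^\eta. \tag{5}$$
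*Moreover, there is a Brauer polynomial $T$ of degree less than $\eta$ such that $f(x)=T(x)+O(|x|^{\eta'})$ as $x\to0$, for every $\eta'<\eta$.*

When $V$ is pure, $\eta=2s+l/k$, so equivariance at least doubles the order of smoothness at the origin. For example, an activation on $T_k\otimes\mathbb{R}^b$ that is $L$-Lipschitz on $B_R$ is within $CLr^3/R^2$ of a cubic on $B_r$. It cannot have a kink at the origin, as ReLU does.

**Theorem 5.3 (Maps at the threshold).** *Suppose that $V$ contains $n$ copies of $\operatorname{Sym}^k\mathbb{R}^n$.*

1. *There is an invariant open set $\Omega\subset V$ of full measure with the following property. For every smooth equivariant $f_0:V\to W$ and every compact $K\subset\Omega$, there is a smooth equivariant $f$ that equals $f_0$ on $K$ and satisfies*
$$[f]_{s,R}=O(R^{s+l/k})\qquad\text{for every }s>0. \tag{6}$$
2. *Suppose that $V$ contains $n+1$ copies, that $W\neq0$, and that $k$ is odd or $l$ is even. Then some smooth equivariant $f$ satisfies (6) and vanishes near the origin, but does not vanish identically on $V_+$.*

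The map in part 2 is not polynomial on $V_+$, so (4) cannot be weakened to (6). For pure $V$, the same map shows that (5) is sharp up to a constant. Indeed, for a suitable fixed $r$, the left side is bounded below, while the right side stays bounded as $R\to\infty$.

The parity condition is needed for pure $V$. If $k$ is even and $l$ is odd, then equivariance under $-I$ forces $f=0$.

## 6 Consequences for Lipschitz Networks

### 6.1 Exactly equivariant networks

**Corollary 6.1.** *Let $V$ and $W$ be any layer spaces. If $f:V\to W$ is equivariant and $\liminf_{R\to\infty}\operatorname{Lip}_R(f)/R=0$, then*
$$f(\xi+x)=\varphi(\xi)+Ax\qquad(\xi\in V_0,\ x\in V_+),$$
*where $\varphi:V_0\to W_0$, and $A$ is linear and equivariant.*

Consequently, an $Sp(n)$-equivariant network with Lipschitz activations computes only a function of the scalar parts of its input, together with a single linear Brauer layer. Features, biases and depth do not change this. If the input is a tensor of odd order, then the whole network is affine.

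### 6.2 Networks that are not equivariant

Giving up exact equivariance does not remove the threshold.

**Corollary 6.2.** *Let $V$ and $W$ be pure of orders $k\geq1$ and $l$. Let $f:V\to W$ be continuous, equivariant and not a polynomial. For all sufficiently large $R$, every map $\tilde f:V\to W$ satisfies*
$$\sup_{B_R}|f-\tilde f|+\frac{\operatorname{Lip}_R(\tilde f)}{R}\geq c_f\,R^{l/k}.$$

## 7 Equivariance to Other Non-Compact Groups

Let $G$ be a connected, non-compact, simple Lie group with finite centre. It has a Cartan decomposition $G=K\exp(\mathfrak a)K$ with $K$ compact. Every representation has an inner product for which $K$ acts orthogonally and $\mathfrak a$ acts symmetrically (Knapp, 2002).

For $H\in\mathfrak a$, let $\Lambda_U(H)$ be the largest eigenvalue of $H$ on a representation $U$. If $U$ is non-trivial and $H\neq0$, then $H$ acts by a non-zero symmetric matrix of trace zero, so $\Lambda_U(H)>0$.

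**Theorem 7.1 (Threshold for a simple group).** *Let $U$ and $W$ be irreducible representations of $G$, with $U$ non-trivial. Let $s>0$ and*
$$\gamma:=\max_{0\neq H\in\mathfrak a}\frac{s\Lambda_U(-H)+\Lambda_W(H)}{\Lambda_U(H)}.$$

1. *Every continuous equivariant $f:U\otimes\mathbb{R}^b\to W$ is a polynomial, or satisfies $[f]_{s,R}\geq c_fR^\gamma$ for all sufficiently large $R$.*
2. *Suppose that $b\geq\dim U$, and that every element acting trivially on $U$ also acts trivially on $W$. Then some smooth, non-polynomial, equivariant $f$ has $[f]_{s,R}=O(R^\gamma)$.*

On a Weyl chamber, the ratio is a quotient of linear forms, so it is enough to evaluate it on the extreme rays. This gives the following values.

| Group | $U$ and $W$ | $\gamma$ |
|---|---|---|
| $Sp(n)$ | $U_\lambda$ and $U_\mu$ | $s+\max_j\dfrac{\mu_1+\dots+\mu_j}{\lambda_1+\dots+\lambda_j}$ |
| $SO^+(1,n)$, $n\geq2$ | symmetric traceless tensors of orders $k$ and $l$ | $s+l/k$ |
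| $SL(n,\mathbb{R})$, $n\geq2$ | $\operatorname{Sym}^k\mathbb{R}^n$ and $\operatorname{Sym}^l\mathbb{R}^n$ | $s(n-1)+l/k$ |

## 8 Related Work

The linear theory comes from Brauer (1937), and was brought to neural networks by Pearce-Crump (2023). Erickson and Hunziker (2024) give bases of diagrams for the classical groups. Gregory et al. (2024) parameterise polynomial and analytic equivariant tensor functions, including for the symplectic group. Gates and tensor product activations are used by Weiler et al. (2018), Bogatskiy et al. (2020) and Finzi et al. (2021).

The closest negative results assume that the activation has a special form. Pacini et al. (2024) characterise when a pointwise activation can be equivariant, and Aiello (2026) proves rigidity results for piecewise linear maps that are equivariant to a compact group. Lawrence and Harris (2024) exhibit an $SL(2,\mathbb{R})$-equivariant function that equivariant polynomials cannot approximate; note that $SL(2,\mathbb{R})=Sp(2)$. We assume only a bound on smoothness, and we derive the polynomial form from it. We are not aware of an earlier determination of the threshold or of the gain in smoothness at the origin.

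Our proofs borrow several classical ideas. Contracting a direction with a group element is the idea behind Mautner's lemma (Mautner, 1957), and on its own it essentially settles the case $l=0$, $s\leq1$. For a tensor output, a squeeze controls only some of the output coordinates, and these change with the direction. Lemma A.1 combines this partial information. It is a finite-difference relative of Korn-type inequalities for overdetermined systems (Smith, 1970). The dyadic argument for Theorem 5.2 follows Campanato (1964), and the averaging in Appendix C is the usual construction for proper actions (Palais, 1961).

## 9 Limitations, Discussion, and Future Work

Theorem 5.1 is sharp for full tensor powers. We have shown that Theorem 5.2 is sharp only for pure inputs, and its best exponent for inputs of mixed order remains open. Our constructions also need enough channels, and spaces with fewer channels can be more rigid.

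We measure stability in a fixed Euclidean norm, which models additive noise in the stored entries of a tensor. We have not estimated how the constants depend on $n$, $k$ and $l$, so the results do not say at what radius the instability appears in a particular trained network.

## 10 Conclusion

The orthogonal and symplectic groups have nearly identical linear layers, but their non-linear layers are very different. Between traceless tensors, the $Sp(n)$-equivariant maps with Lipschitz growth below $R^{1+l/k}$ form a finite-dimensional space that is described by Brauer diagrams. At that growth rate, and with enough channels, they can match any smooth equivariant target on generic data.

# Technical Appendix

## A The Squeezing Argument

### A.1 From special directions to all directions

**Lemma A.1.** *Let $V$ and $W\neq0$ be representations of a connected Lie group $G$. Let $U^-\subset V$ be a non-zero subspace, and let $U$ be the span of its translates $gU^-$. Let $\pi:W\to W$ be a linear map with $\bigcap_{g\in G}\ker(\pi g^{-1})=0$. For $N\geq1$, put $Q:=N\dim U\dim W$.*

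*There are a finite set $\Gamma\subset G$ and a constant $C$ such that, for every map $f:V\to W$, every $x\in V$ and every $u\in U$,*
$$|\Delta_u^Qf(x)|\leq C\sup|\pi g^{-1}\Delta_v^Nf(y)|. \tag{7}$$
*The supremum is over $g\in\Gamma$, $v\in gU^-$ and $y\in V$ with $|v|\leq C|u|$ and $|y-x|\leq C|u|$.*

*Proof.* Put $D:=\dim U$ and $M:=\dim W$. We first choose elements $g_{ji}\in G$ and vectors $v_{ji}\in g_{ji}U^-$, for $1\leq j\leq M$ and $1\leq i\leq D$, with two properties:

(a) for each $j$, the vectors $v_{j1},\dots,v_{jD}$ form a basis of $U$;

(b) for every choice of $i_1,\dots,i_M$, we have $\bigcap_{j}\ker(\pi g_{j,i_j}^{-1})=0$.

For a non-zero subspace $S\subset W$, let $\mathcal O(S):=\{g:\pi g^{-1}|_S\neq0\}$. This set is open, and it is non-empty by hypothesis. Its complement is the zero set of a real analytic map on the connected manifold $G$, so $\mathcal O(S)$ is dense.

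Suppose that the choices have been made for all $j'<j$. There are finitely many subspaces of the form $S=\bigcap_{j'<j}\ker(\pi g_{j',i_{j'}}^{-1})$, where $S=W$ if $j=1$. Let $\mathcal O_j$ be the intersection of the sets $\mathcal O(S)$ over those $S$ that are non-zero. It is dense in $G$.

The span of the spaces $gU^-$, for $g\in\mathcal O_j$, is closed. It therefore contains every translate of $U^-$, and so it equals $U$. Hence we can satisfy (a) with all $g_{ji}\in\mathcal O_j$. Intersecting any of the non-zero subspaces $S$ with $\ker(\pi g_{ji}^{-1})$ lowers its dimension, so (b) holds after $M$ steps. Let $\Gamma:=\{g_{ji}\}$.

Now take $u\in U$. For each $j$, write $u=\sum_iu_{ji}$ with $u_{ji}\in\mathbb{R}v_{ji}$ and $|u_{ji}|\leq C|u|$. If $E_h$ denotes translation by $h$, then telescoping gives
$$\Delta_u=\sum_{i=1}^DE_{u_{j1}+\dots+u_{j,i-1}}\,\Delta_{u_{ji}}. \tag{8}$$
All of these operators commute. Expand $\Delta_u^Q$ by using the $j$th version of (8) for $ND$ of its factors, for each $j$. We obtain $D^Q$ terms. Each term $Z$ is a product of $Q$ differences and a translation, all by vectors of norm at most $C|u|$.

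By the pigeonhole principle, for each $j$ there is an index $i_j$ such that $Z$ contains $N$ copies of the difference in the direction $u_{j,i_j}$. Expanding the other $Q-N$ differences shows that $|\pi g_{j,i_j}^{-1}Zf(x)|$ is at most $2^{Q-N}$ times the supremum in (7).

By (b), the function $w\mapsto\max_j|\pi g_{j,i_j}^{-1}w|$ is a norm on $W$. Only finitely many such norms occur, so $|Zf(x)|$ is at most a constant times the supremum. Summing over $Z$ proves (7). ∎

### A.2 Comparing two scales

**Lemma A.2.** *Let $V$ be a layer space with orders at most $k$, and let $W$ be pure of order $l$. Fix $1\leq p\leq k$ and $s>0$, and let $N=\lceil s\rceil$. There are constants $Q\geq\max(N,2)$ and $C_0$ with the following property. Let $f:V\to W$ be equivariant, and let $x\in V$ and $u\in V_p\oplus\dots\oplus V_k$ have norm at most $r$. For every $\tau\geq1$,*
$$|\Delta_u^Qf(x)|\leq C\tau^{-l}\sup\{|\Delta_h^Nf(y)| : y,\,y+Nh\in B_{C_0r\tau^k},\ |h|\leq C_0r\tau^{-p}\}. \tag{9}$$
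*Consequently, for every $R\geq C_0r$,*
$$|\Delta_u^Qf(x)|\leq C\,r^s(r/R)^{(sp+l)/k}\,[f]_{s,R}. \tag{10}$$

*Proof.* We may assume that $U:=V_p\oplus\dots\oplus V_k$ and $W$ are non-zero. Then $\dim U\geq2$.

Let $U^-$ be the sum, over $p\leq j\leq k$, of the subspaces of $V_j$ on which every $a_\tau$ acts as $\tau^{-j}$. It meets every irreducible summand of $U$ non-trivially, so its translates span $U$.

Let $\pi$ be the projection of $W$ onto the top eigenspace of the squeeze, along the other eigenspaces. Then $\pi a_\tau=\tau^l\pi$. The space $\bigcap_g\ker(\pi g^{-1})$ is a subrepresentation contained in $\ker\pi$. Every non-zero subrepresentation of the pure space $W$ meets the top eigenspace, so this space is zero. Hence Lemma A.1 applies.

Take $g$, $v$ and $y$ as in (7), and put $q:=a_\tau g^{-1}$. By equivariance,
$$\pi g^{-1}\Delta_v^Nf(y)=\tau^{-l}\,\pi\,(\Delta_{qv}^Nf)(qy).$$
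Since $\Gamma$ is finite and $g^{-1}v\in U^-$, we have $|qy|\leq Cr\tau^k$ and $|qv|\leq Cr\tau^{-p}$. This proves (9). Choosing $\tau$ so that $C_0r\tau^k=R$ gives (10). ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.1

For $\xi\in V_0$, the map $x\mapsto f(\xi+x)$ is equivariant on $V_+$, and its seminorm on $B_R$ is at most $[f]_{s,R+|\xi|}$. It therefore satisfies (4), and we may assume that $V_0=0$.

We prove that $f$ is a polynomial by induction on $k$, for all $W$ at once. Write $V=V'\oplus V_k$, where $V':=V_1\oplus\dots\oplus V_{k-1}$.

**The top order.** Fix $x\in V$ and $u\in V_k$. Apply (10) with $p=k$, and let $R\to\infty$ along a sequence that realises (4). This gives $\Delta_u^Qf(x)=0$. By Theorem 2.2, applied on larger and larger balls in $V_k$,
$$f(y+z)=\sum_{d<Q}f_d(y)(z)\qquad(y\in V',\ z\in V_k).$$
Here $f_d(y)$ lies in the space $\mathcal P_d$ of homogeneous polynomial maps $V_k\to W$ of degree $d$. If $k=1$, then $V'=0$, so $f$ is a polynomial.

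**The lower orders.** Let $k\geq2$. The space $\mathcal P_d$ is a layer space under $(gP)(z):=gP(g^{-1}z)$. The map $f_d:V'\to\mathcal P_d$ is continuous by (2). It is equivariant because the decomposition into homogeneous parts is unique.

Let $y$ and $y+Nh$ lie in the ball of radius $R/2$ in $V'$. The polynomial $z\mapsto\Delta_h^Nf(y+z)$ is bounded by $|h|^s[f]_{s,R}$ for $|z|\leq R/2$. By (2),
$$[f_d]_{s,R/2}\leq CR^{-d}[f]_{s,R}. \tag{11}$$

Suppose that $\mathcal P_d$ has an irreducible subspace $Y$ of order $\nu$. Polarisation and evaluation give a non-zero linear equivariant map $Y\otimes V_k^{\otimes d}\to W$. By (3), we have $l\leq\nu+dk$, and so
$$s+\frac lk-d\;\leq\;s+\frac\nu k\;\leq\;s+\frac{\nu}{k-1}.$$
Together with (4) and (11), this shows that the component of $f_d$ of order $\nu$ satisfies (4) with $(k,l)$ replaced by $(k-1,\nu)$. By induction, every component of every $f_d$ is a polynomial. Hence so is $f$.

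**The degrees.** The homogeneous parts of $f$ are equivariant. By polarisation and (3), a non-zero part of degree $d$ has $l\leq dk$.

Now let $d$ be the degree of $f\neq0$. If $d<N$, then $d<s$. If $d\geq N$, then the top homogeneous part of $f$ has a non-zero $N$th difference at some $x$ and $h$ with $x,x+Nh\in B_1$. Evaluating at $Rx$ and $Rh$ gives $[f]_{s,R}\geq c_fR^{d-s}$ for all large $R$. By (4), we obtain $d<2s+l/k$. ∎

### B.2 Proof of Theorem 5.2

Replacing $f(x)$ by $f(Rx)$, we may assume that $R=1$. Put $L:=[f]_{s,1}$ and $r_j:=2^{-j}$. It is enough to prove (5) for $r=r_j$.

**Approximation at each scale.** We claim that there are polynomials $P^{(j)}$ of degree less than $Q$ such that
$$\sup_{B_{r_j}}|f-P^{(j)}|\leq CLr_j^\eta. \tag{12}$$
For $j=0$, Theorem 2.2 with differences of order $N$ gives such a polynomial, of degree at most $N-1<\eta$. We use the same polynomial for the boundedly many $j$ with $C_0r_j>1$. For all other $j$, we combine Theorem 2.2 with (10). This is possible because $x,x+Qu\in B_{r_j}$ implies that $|u|\leq r_j$.

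**Lowering the degree.** By (2) and (12),
$$\|P_d^{(j+1)}-P_d^{(j)}\|\leq CLr_j^{\eta-d}. \tag{13}$$
For $d>\eta$, we have $P_d^{(0)}=0$, so summing a geometric series gives $\|P_d^{(j)}\|\leq CLr_j^{\eta-d}$. We can therefore delete all parts of degree greater than $\eta$ and keep (12).

**Restoring equivariance.** The polynomials of degree at most $\eta$ form a finite-dimensional representation. Hence there is a finite set $\Sigma\subset Sp(n)$ such that each of these polynomials that commutes with $\Sigma$ is equivariant. Choose $0<\rho\leq1$ with $gB_\rho\subset B_1$ for all $g\in\Sigma$. For $P$ of degree at most $\eta$,
$$\inf_{P'}\sup_{B_r}|P-P'|\leq C\max_{g\in\Sigma}\sup_{x\in B_{\rho r}}|g^{-1}P(gx)-P(x)|,$$
where $P'$ ranges over the Brauer polynomials of degree at most $\eta$. Indeed, for $r=1$ both sides define norms on the same quotient space, and the general case follows by rescaling.

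For $P=P^{(j)}$ and $r=r_j$, the right side is at most $CLr_j^\eta$, by (12) and the equivariance of $f$. So we may take each $P^{(j)}$ to be a Brauer polynomial of degree at most $\eta$. This proves (5).

**The Taylor expansion.** Estimate (13) still holds for these polynomials. For $d<\eta$, the parts $P_d^{(j)}$ converge to Brauer polynomials $P_d^{(\infty)}$, with error $O(r_j^{\eta-d})$. If $\eta$ is an integer, then $\|P_\eta^{(j)}\|=O(1+j)$. Let $T:=\sum_{d<\eta}P_d^{(\infty)}$. Then $|f-T|=O((1+j)r_j^\eta)$ on $B_{r_j}$, which gives the last claim. ∎

### B.3 Proofs of the Corollaries

*Proof of Corollary 6.1.* The hypothesis makes $f$ locally Lipschitz. Each pure component of $f$ satisfies (4) with $s=1$, so $x\mapsto f(\xi+x)$ is a Brauer polynomial on $V_+$. Its degree is at most one, since otherwise its Lipschitz constant would grow at least linearly. Thus $f(\xi+x)=\varphi(\xi)+A(\xi)x$, with $\varphi(\xi)\in W_0$ and $A(\xi)$ equivariant.

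Fix $\xi,\xi'\in V_0$, and maximise over $|x|=R/2$. For large $R$, we obtain
$$\tfrac R2\|A(\xi)-A(\xi')\|\leq\operatorname{Lip}_R(f)\,|\xi-\xi'|+|\varphi(\xi)-\varphi(\xi')|.$$
Dividing by $R$ and taking the lower limit shows that $A(\xi)=A(\xi')$. ∎

*Proof of Corollary 6.2.* Use Lemma A.2 with $s=1$ and $p=k$. Since $f$ is not a polynomial, Theorem 2.2 gives $x$ and $u$ with $\Delta_u^Qf(x)\neq0$. By (9), for every large $R$ there are $y,y'\in B_R$ with
$$|y-y'|\leq C_f/R\qquad\text{and}\qquad|f(y)-f(y')|\geq c_fR^{l/k}.$$
The result follows because $|f(y)-f(y')|\leq2\sup_{B_R}|f-\tilde f|+\operatorname{Lip}_R(\tilde f)\,|y-y'|$. ∎

## C Construction of Maps at the Threshold

Write $\|g\|_V$ for the operator norm of $g$ on $V$, and define
$$\kappa(x):=\inf_{g\in G}\frac{|gx|}{\|g\|_V},\qquad\Omega:=\{x\in V:\kappa(x)>0\}.$$
The function $\kappa$ is $1$-Lipschitz, and $\kappa(gx)\geq\kappa(x)/\|g^{-1}\|_V$. Hence $\Omega$ is open and invariant.

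**Lemma C.1.** *Let $V$ and $W$ be representations of a Lie group $G$, and let $s,\gamma>0$. Suppose that the sets $\{g:\|g\|_V\leq t\}$ are compact, and that*
$$\|g^{-1}\|_V^s\,\|g\|_W\leq C\|g\|_V^\gamma\qquad\text{for all }g\in G. \tag{14}$$
*Let $\phi:V\to W$ be smooth, with compact support in $\Omega$. Using left Haar measure, define*
$$f(x):=\int_Gg\,\phi(g^{-1}x)\,dg.$$

1. *The map $f$ is smooth and equivariant, vanishes near the origin, and satisfies $[f]_{s,R}\leq C_\phi R^\gamma$.*
2. *If $W\neq0$ and the stabiliser of $x_*\in\Omega$ acts trivially on $W$, then $\phi$ can be chosen so that $f(x_*)\neq0$.*

*Proof.* Let $\kappa_0>0$ be a lower bound for $\kappa$ on $\operatorname{supp}\phi$, and put $G(x):=\{g:g^{-1}x\in\operatorname{supp}\phi\}$. For $g\in G(x)$,
$$|x|=|g(g^{-1}x)|\geq\kappa_0\|g\|_V. \tag{15}$$
So, for $x$ in a bounded set, the integral is over a fixed compact set, and $f$ is smooth. The compactness hypothesis also gives $\inf_g\|g\|_V>0$, so $f$ vanishes near the origin. Equivariance follows from the left invariance of the measure.

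If $g_0\in G(x)$, then $g_0^{-1}G(x)=G(g_0^{-1}x)$ and $g_0^{-1}x\in\operatorname{supp}\phi$. By (15), the set $g_0^{-1}G(x)$ lies in a compact set that does not depend on $x$. Hence the measure of $G(x)$ is bounded uniformly in $x$.

Now let $x,x+Nh\in B_R$. We have
$$\Delta_h^Nf(x)=\int_Gg\,(\Delta_{g^{-1}h}^N\phi)(g^{-1}x)\,dg.$$
The integrand vanishes outside $\bigcup_{i=0}^NG(x+ih)$. This set has bounded measure, and $\|g\|_V\leq R/\kappa_0$ on it. Since $|\Delta_v^N\phi|\leq C_\phi\min(1,|v|^N)\leq C_\phi|v|^s$, condition (14) bounds the integrand by $C_\phi R^\gamma|h|^s$. This proves part 1.

For part 2, fix $0\neq w\in W$. The sets $\{g:|g^{-1}x_*-x_*|\leq\varepsilon\}$ are compact because $\kappa(x_*)>0$, and they decrease to the stabiliser as $\varepsilon\to0$. For small $\varepsilon$, all of their elements therefore satisfy $|gw-w|\leq|w|/2$. Take $\phi=\psi w$, where $\psi\geq0$ is smooth, has compact support in $\Omega$ within distance $\varepsilon$ of $x_*$, and is positive at $x_*$. Then $f(x_*)$ has a positive inner product with $w$. ∎

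*Proof of Theorem 5.3.* By the facts in Section 4, and because $V$ contains $\operatorname{Sym}^k\mathbb{R}^n$,
$$c\|g\|^k\leq\|g\|_V\leq C\|g\|^k,\qquad\|g\|_W\leq C\|g\|^l.$$
Since $\|g^{-1}\|=\|g\|$, Lemma C.1 applies for every $s>0$, with $\gamma=s+l/k$.

We first show that $\Omega$ has full measure. Let $(x_1,\dots,x_n)$ be the image of $x$ under an equivariant projection onto $n$ copies of $\operatorname{Sym}^k\mathbb{R}^n$. Using the Euclidean inner product, define the forms $q_i(v):=(x_i,v^{\otimes k})$. For almost every $x$, their resultant is non-zero, so $\max_i|q_i(v)|\geq c_x|v|^k$ for all $v\in\mathbb{R}^n$. Given $g$, choose a unit vector $v$ with $|g^\top v|=\|g\|$. Then
$$C|gx|\geq\max_i|(gx_i,v^{\otimes k})|=\max_i|q_i(g^\top v)|\geq c_x\|g\|^k,$$
so $x\in\Omega$.

For part 1, choose a smooth function $\psi\geq0$ that has compact support in $\Omega$ and is positive on $K$. The function $\Psi(x):=\int_G\psi(g^{-1}x)\,dg$ is smooth and invariant, and it is at least some $\delta>0$ on $K$. Choose a smooth $\theta:\mathbb{R}\to\mathbb{R}$ with $\theta(t)=1/t$ for $t\geq\delta$. Applying Lemma C.1 to $\phi:=\psi\,\theta(\Psi)f_0$ gives $f=\Psi\,\theta(\Psi)f_0$, which equals $f_0$ on $K$.

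For part 2, relabel the symplectic basis as $e_1,\dots,e_n$. In the $n+1$ copies of $\operatorname{Sym}^k\mathbb{R}^n$, take
$$x_*:=\left(e_1^{\otimes k},\dots,e_n^{\otimes k},(e_1+\dots+e_n)^{\otimes k}\right).$$
Since $\max_i|ge_i|\geq\|g\|/\sqrt n$, we have $x_*\in\Omega$. An element of the stabiliser sends each $e_i$ to $\pm e_i$, and the last channel forces the signs to agree. So the stabiliser is $\{I\}$ for odd $k$, and $\{\pm I\}$ for even $k$. As $-I$ acts on $W$ by $(-1)^l$, the second part of Lemma C.1 applies. ∎

## D Proof of Theorem 7.1

Let $V:=U\otimes\mathbb{R}^b$. Choose $H$ that attains the maximum defining $\gamma$, and set
$$a_\tau:=\exp(H\log\tau),\qquad k:=\Lambda_U(H),\qquad p:=\Lambda_U(-H),\qquad l:=\Lambda_W(H).$$
Let $U^-$ be the lowest eigenspace of $H$ on $V$, and let $\pi$ be the orthogonal projection onto its highest eigenspace on $W$. Since $U$ and $W$ are irreducible, the translates of $U^-$ span $V$, and $\bigcap_g\ker(\pi g^{-1})=0$. Hence Lemma A.1 applies.

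We also have $\|a_\tau\|_V=\tau^k$, $a_\tau|_{U^-}=\tau^{-p}$ and $\pi a_\tau=\tau^l\pi$. These are the only properties of the squeeze that were used to deduce (9) and (10) from Lemma A.1. Therefore, for fixed $x,u\in V$ and all large $R$,
$$|\Delta_u^Qf(x)|\leq C_{x,u}\,R^{-\gamma}[f]_{s,R}.$$
If $f$ is not a polynomial, then the left side is non-zero for some $x$ and $u$, by Theorem 2.2. This proves part 1.

For part 2, let $g\in K\exp(H')K$ with $H'\in\mathfrak a$. Then
$$\|g\|_V=e^{\Lambda_U(H')},\qquad\|g^{-1}\|_V=e^{\Lambda_U(-H')},\qquad\|g\|_W=e^{\Lambda_W(H')}.$$
So (14) holds by the definition of $\gamma$. The compactness hypothesis of Lemma C.1 holds because $\Lambda_U(H')\geq c|H'|$.

Choose $x_*\in V$ whose channels span $U$. Then $x_*\in\Omega$, and its stabiliser acts trivially on $U$, and hence on $W$. Lemma C.1 gives a smooth equivariant map with the required growth. It vanishes near the origin but not at $x_*$, so it is not a polynomial. ∎

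## E Examples

### E.1 The gate has optimal growth

Let $V=W=\mathbb{R}^n\otimes\mathbb{R}^2$, so that $k=l=1$. Equivariance under $-I$ rules out quadratic terms. By Theorem 5.1, every continuous equivariant map that is not linear has $\operatorname{Lip}_R(f)\geq c_fR^2$ for large $R$. Differentiating (1) gives $\operatorname{Lip}_R(\sigma)=O(R^2)$.

### E.2 The scalar part is a true exception

Write an element of $(\mathbb{R}^n)^{\otimes2}=\mathbb{R}\oplus T_2$ as $\xi+x$. The map $\xi+x\mapsto\tanh(\xi)\,x$ is equivariant and has Lipschitz constant $O(R)$, which is below the threshold $R^2$. It is linear in $x$, but it is not a polynomial in $\xi$.

### E.3 A fractional threshold

Let $V=T_3\otimes\mathbb{R}^{n+1}$ and $W=\mathbb{R}^n$. For $s=1$, the permitted degrees are $1$ and $2$. There are no non-zero linear equivariant maps because the orders differ, and there are no quadratic ones because of $-I$.

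Hence every non-zero continuous equivariant map has $\operatorname{Lip}_R(f)\geq c_fR^{4/3}$ for large $R$, and Theorem 5.3 attains this rate. A non-zero Brauer polynomial has degree at least $3$, so its Lipschitz constant grows at least like $R^2$. In this case, the non-zero equivariant maps with the slowest growth are not polynomials.
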